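# Guaranteed bias reduction by a mismeasured confounder, and the information it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitive confounders are often binned or perturbed before release. Under monotonicity assumptions, adjusting for the released variable is known to be no worse than ignoring it. We ask how much of the bias is guaranteed to disappear, and how much must be disclosed to obtain a given guarantee. For a proxy with monotone likelihood ratio, the guaranteed fraction is exactly the smallest probability with which the proxy certifies that a subject belongs to a tail of the confounder. This fraction is zero for Gaussian noise, for Laplace noise, and for any finite binning of a continuous confounder. We then find, among all proxies of a continuous confounder, a least informative one that leaves at most a fraction $\rho$ of the bias. It discloses exactly $\log B(\rho,\rho)$ nats when $\rho\ge1/2$, so halving the bias costs $\log_2\pi$ bits. With $b$ bits, the smallest attainable fraction is asymptotic to $2.14\times2^{-b}$, against $5.44\times2^{-b}$ for the best binning. In the limit of weak confounding it is exactly $2^{-b}$.

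## 1 Introduction

An analyst who cannot observe a confounder will usually adjust for whatever version of it is available. Greenland (1980) argued that this removes part of the bias when the measurement error is nondifferential. Conditions for such attenuation have since been given for binary confounders (Ogburn and VanderWeele, 2012), discrete confounders (Ogburn and VanderWeele, 2013; Peña et al., 2021) and dichotomized confounders (Gabriel et al., 2022). Zhang and Lee (2024) proved attenuation for any ordered confounder, provided that the outcome regressions and propensity score are monotone and the proxy has a monotone likelihood ratio. Their examples include binning and the noise added for privacy protection. These attenuation theorems order the crude, adjusted and true effects, but allow the adjusted effect to lie arbitrarily close to the crude one.

When mismeasurement is deliberate, the mechanism can be chosen. The agency that chooses it knows the distribution of the confounder, but not which treatments and outcomes will later be studied. Can it promise that adjustment will remove half of the bias in every monotone study, and what must it reveal to do so? In this paper we compute the best promise that a likelihood ratio dependent proxy supports, and we find the least informative proxy that supports a given promise.

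The size of the residual bias has been studied within specified models, from the subclassification calculations of Cochran (1968) to recent formulas for linear models (Dalal et al., 2026). Our guarantees hold uniformly over monotone models. Also related are the release of random intervals for privacy (Ding and Ding, 2022) and rate–distortion theory (Shannon, 1959), whose measure of disclosure we adopt. To our knowledge, neither the worst-case fraction nor its information cost has been determined before.

## 2 Background and Notation

Let $A$ be a binary treatment, $Y$ an outcome with integrable potential outcomes $Y(0),Y(1)$, and $U$ a non-degenerate real-valued confounder. We observe a proxy $C$, with values in any standard Borel space, in place of $U$. Write
$$e(u)=P(A=1\mid U=u),\qquad m_a(u)=E(Y\mid A=a,U=u),$$
and put $\bar e=P(A=1)$ and $\bar e(C)=P(A=1\mid C)$. The true, unadjusted and adjusted means are
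$$\mu_a=E\{Y(a)\},\qquad \mu_a^{\rm unadj}=E(Y\mid A=a),\qquad \mu_a^{\rm adj}=E\{E(Y\mid A=a,C)\}.$$
The corresponding differences between arms are $\tau$, $\tau^{\rm unadj}$ and $\tau^{\rm adj}$. Mutual information is written $I(U;C)$, and logarithms are natural unless a base is shown.

## 3 The fraction of bias that survives adjustment

### 3.1 Assumptions

The first three assumptions are those of Zhang and Lee (2024).

**Assumption 1** (Causal assumptions). $Y=Y(A)$; $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid U$; and $\epsilon\le e\le1-\epsilon$ for some $\epsilon>0$.

**Assumption 2** (Monotonicity). The functions $m_0$, $m_1$ and $e$ are non-decreasing.

**Assumption 3** (Nondifferential mismeasurement). $C\perp\!\!\!\perp(A,Y)\mid U$.

We hold the law of $(U,C)$ fixed and call any extension of it satisfying Assumptions 1–3 a *monotone model*. In such a model,
$$\mu_1^{\rm unadj}-\mu_1=\frac{\operatorname{cov}(m_1,e)}{\bar e},\qquad \mu_1^{\rm adj}-\mu_1=E\left\{\frac{\operatorname{cov}(m_1,e\mid C)}{\bar e(C)}\right\},\tag{1}$$
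where $m_1$ and $e$ are evaluated at $U$. Both quantities are nonnegative by Chebyshev's covariance inequality (VanderWeele, 2008). The *reflection* $(U,A,Y)\mapsto(-U,1-A,1-Y)$ preserves monotone models and the three effects while exchanging the arms. It will therefore suffice to treat one arm.

The last assumption is imposed only where stated.

**Assumption 4** (Monotone likelihood ratio). $C$ is real-valued, and $(U,C)$ has a density $f$ with respect to a product of $\sigma$-finite measures such that $f(u,c)f(u',c')\ge f(u,c')f(u',c)$ for almost all $u<u'$ and $c<c'$.

It is preserved by reflection if $C$ is replaced by $-C$. We use it through the following standard fact.

**Lemma 1.** *Suppose Assumption 4 holds. For bounded non-decreasing $\phi$ and bounded $w\ge0$, let*
$$\phi_w(c)=E\{\phi(U)w(U)\mid C=c\}\big/E\{w(U)\mid C=c\}.$$
*Then $\phi_w(c)\le\phi_w(c')$ for almost all pairs $c<c'$ at which both are defined. Hence two functions of this form have nonnegative covariance under any law for $C$ that is absolutely continuous with respect to its marginal law and under which both are defined.*

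### 3.2 Two indices of a proxy

**Definition 1.** The *residual fraction* of $C$ is
$$r(C)=\sup\frac{\tau^{\rm adj}-\tau}{\tau^{\rm unadj}-\tau},$$
where the supremum is over monotone models with $\tau^{\rm unadj}>\tau$.

**Definition 2.** A *tail* is an upper or lower half-line $H$, open or closed, with $0<P(U\in H)<1$. Let $q_H(C)=P(U\in H\mid C)$. The proxy *certifies* $H$ when $q_H(C)=1$. Its *certification rate* is
$$\kappa(C)=\inf_H P\{q_H(C)=1\mid U\in H\}=\inf_H\frac{P\{q_H(C)=1\}}{P(U\in H)}.$$

In this notation, the theorem of Zhang and Lee (2024) gives $r(C)\le1$ under Assumption 4.

## 4 Main Results

### 4.1 The exact residual fraction

The first lemma holds for every proxy. The second gives a matching bound when the outcome regression is the indicator of a tail.

**Lemma 2.** *$r(C)\ge1-\kappa(C)$, even if the supremum is restricted to binary outcomes with $Y(0)=Y(1)$.*

**Lemma 3.** *Under Assumptions 1–4, for every upper tail $H$,*
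$$E\left\{\frac{\operatorname{cov}(1_H,e\mid C)}{\bar e(C)}\right\}\le\{1-\kappa(C)\}\frac{\operatorname{cov}(1_H,e)}{\bar e}.$$

**Theorem 1.** *Under Assumptions 1–4, with $\kappa=\kappa(C)$,*
$$0\le\mu_1^{\rm adj}-\mu_1\le(1-\kappa)(\mu_1^{\rm unadj}-\mu_1),\qquad 0\le\mu_0-\mu_0^{\rm adj}\le(1-\kappa)(\mu_0-\mu_0^{\rm unadj}).$$
*Moreover, $r(C)=1-\kappa(C)$.*

*Proof.* We have $\operatorname{cov}(m_1,e\mid C)=\int\operatorname{cov}(1\{m_1>y\},e\mid C)\,dy$, and likewise without conditioning. Each set $\{m_1>y\}$ is an upper tail or has probability zero or one. Integrating Lemma 3 over $y$ and using (1) proves the first bound, and reflection proves the second. Their sum gives $r(C)\le1-\kappa$. Lemma 2 gives the reverse inequality. ∎

*Remark.* When $\kappa>0$, Theorem 1 bounds the true effect on both sides:
$$\tau^{\rm adj}-\frac{1-\kappa}{\kappa}\,(\tau^{\rm unadj}-\tau^{\rm adj})\le\tau\le\tau^{\rm adj}.\tag{2}$$
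The multiplier cannot be reduced. It depends only on the law of $(U,C)$, so an agency can publish it with the data, and the analyst needs no sensitivity parameter.

### 4.2 The least informative proxy

Now let $U$ have a continuous distribution. Replacing $U$ by its rank changes none of $r$, $\kappa$ and $I$, so we take $U$ to be uniform on $[0,1]$. For $0<\rho<1$, define
$$J(\rho)=\inf\{I(U;C):r(C)\le\rho\}.$$
The infimum is over all proxies, whether or not they satisfy Assumption 4.

The solution involves the parallelogram
$$D_\rho=\{(u,v)\in[0,1]^2:0\le v-(1-\rho)u\le\rho\}.$$
Its section at $v$ is the interval $[\underline u(v),\overline u(v)]$, where
$$\underline u(v)=\max\Big(0,\frac{v-\rho}{1-\rho}\Big),\qquad\overline u(v)=\min\Big(1,\frac v{1-\rho}\Big).$$
Let $M(\rho)$ be the infimum of $I(U;V)$ over pairs of uniform variables with $(U,V)\in D_\rho$ almost surely. For a positive probability density $w$ on $(0,1)$ with integrable logarithm and distribution function $W$, put
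$$\Phi(w)=\int_0^1\log w(u)\,du-\int_0^1\log\big[W\{\overline u(v)\}-W\{\underline u(v)\}\big]\,dv.$$

**Lemma 4.** *If $\kappa(C)\ge1-\rho$, then $I(U;C)\ge\Phi(w)$ for every such $w$.*

**Lemma 5.** *$M(\rho)$ is finite and attained. It equals the supremum of $\Phi(w)$ over positive continuous densities on $[0,1]$.*

**Lemma 6.** *A pair $(U,V)$ attaining $M(\rho)$ satisfies Assumption 4, and $\kappa(V)\ge1-\rho$.*

**Theorem 2.** *$J(\rho)=M(\rho)$. The infimum defining $J(\rho)$ is attained by releasing $V$, where $(U,V)$ has the minimum information copula supported on $D_\rho$.*

*Proof.* If $r(C)\le\rho$, then $\kappa(C)\ge1-\rho$ by Lemma 2, so $I(U;C)\ge M(\rho)$ by Lemmas 4 and 5. Conversely, Lemma 6 and Theorem 1 give $r(V)\le\rho$. ∎

The next theorem evaluates the cost. Here $B$ is the beta function and $\gamma$ is Euler's constant.

**Theorem 3.** *(i) $J(\rho)\ge\log B(\rho,\rho)$, with equality if and only if $\rho\ge1/2$.*

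*(ii) As $\rho\to0$,*
$$J(\rho)=\log(1/\rho)+c_0+o(1),\qquad c_0=\log(2\pi)-\gamma-\tfrac12=0.7606\ldots$$

*Remark.* Since $\exp(c_0)\approx2.14$, the smallest residual fraction attainable with $b$ bits is asymptotic to $2.14\times2^{-b}$. Both parts are constructive. For $\rho\ge1/2$, the optimal proxy either says nothing or reports one true inequality about $U$. For small $\rho$, an asymptotically optimal proxy adds bounded, exponentially tilted noise whose tilt depends on the rank of the subject (Lemma B.1).

## 5 Examining particular mechanisms

We first compare the optimum with binning, by which we mean reporting which of countably many fixed intervals contains $U$. Throughout the two propositions, $U$ is uniform.

**Proposition 1** (Binning). *For a binning with endpoints $a_i<b_i$,*
$$1-r(C)=\kappa(C)=\inf_i\min\Big(\frac{a_i}{b_i},\frac{1-b_i}{1-a_i}\Big).$$
*The infimum of $I(U;C)$ over binnings with $r(C)\le\rho$ lies between $1+\log\{2(1-\rho)/\rho\}$ and $1+\log(2/\rho)$.*

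The best binning with $b$ bits therefore leaves a fraction asymptotic to $5.44\times2^{-b}$, about $2.54$ times the optimum.

The models that prove Lemma 2 have very strong confounding. To see how much this matters, let $r_\Gamma(C)$ be the residual fraction over monotone models in which the odds of treatment at any two values of $U$ differ by a factor of at most $\Gamma>1$ (Rosenbaum, 2002). Define $J_\Gamma(\rho)$ accordingly, and let
$$s(C)=\sup_H\frac{E\{\operatorname{var}(1_H\mid C)\}}{\operatorname{var}(1_H)}.$$

**Proposition 2** (Bounded confounding).

*(i) Every proxy satisfies $r_\Gamma(C)\ge s(C)\ge\exp\{-I(U;C)\}$.*

*(ii) Under Assumption 4, $r_\Gamma(C)\le\Gamma s(C)$.*

*(iii) For each $\rho\in(0,1)$, some proxy satisfying Assumption 4 has $s(C)=\rho$ and $I(U;C)=\log(1/\rho)$.*

*Consequently $\log(1/\rho)\le J_\Gamma(\rho)\le\min\{\log(\Gamma/\rho),J(\rho)\}$.*

Thus $b$ bits never guarantee a fraction below $2^{-b}$, and this value is attained in the limit $\Gamma\downarrow1$. For small $\rho$, protection against confounding of unlimited strength costs only about $1.1$ further bits. The calculations for the following examples are in Appendix D.

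**Example 1** (Noise with full support). Suppose the laws of $C$ given $U=u$ are mutually absolutely continuous. This covers Gaussian noise, Laplace noise and every purely locally differentially private mechanism. Then $\kappa(C)=0$, so no positive fraction of the bias is guaranteed to be removed, however small the noise.

**Example 2** (Bounded noise). If $U$ is standard logistic and the additive noise is uniform on an interval of length $\ell$, then $\kappa(C)=\{1-\exp(-\ell)\}/\ell$.

**Example 3** (Halving the bias). For uniform $U$, let $Z=\tan(\pi U/2)$ and draw an independent uniform $\xi$. With probability $1/(1+Z^2)$, release the number $Z/\xi$, labelled as an upper bound on $Z$. Otherwise release $\xi Z$, labelled as a lower bound. Adjusting for this report removes at least half of the bias in every monotone model, so
$$2\tau^{\rm adj}-\tau^{\rm unadj}\le\tau\le\tau^{\rm adj}.$$
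The report discloses $\log_2\pi\approx1.65$ bits, and no proxy with the same guarantee discloses less.

## 6 A closer comparison to previous literature

### 6.1 Attenuation under a monotone likelihood ratio

Theorem 1 replaces the constant $1$ in the likelihood ratio theorem of Zhang and Lee (2024) by the best constant for each law of $(U,C)$, with no further assumption. Their covariance argument is the first step in our proof of Lemma 3, where it is applied only to subjects whose side of the cut is uncertain. A closely related qualitative inequality was proved by Kartik et al. (2021) for two Bayesians with likelihood ratio ordered priors. Here those priors are the laws of $U$ in the two arms.

### 6.2 Subclassification

Cochran (1968) found that five subclasses remove roughly 90% of the bias in a range of specified models. No finite binning does this uniformly, even under weak confounding. If the lowest bin is $[0,b_1]$, the tail $[0,t]$ with $t<b_1$ has variance ratio $(1-t/b_1)/(1-t)$, which tends to one as $t\to0$. Hence $r_\Gamma(C)\ge1$ for every $\Gamma>1$. A uniform version of Cochran's rule does hold for bins of width $\log(10/9)$ on the logit scale of the ranks. By Proposition 1, they remove at least 90% of the bias in every monotone model.

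### 6.3 Intervals and information

Ding and Ding (2022) release the cell containing $U$ in a random partition drawn independently of $U$. In Example 3 the threshold depends on $U$, and the criterion is confounding bias. Minimum information copulas under other constraints appear in Meeuwissen and Bedford (1997). Lemma 4 begins with the device behind Shannon's (1959) lower bound. At $\rho=1/2$, the distributional identity used for Theorem 3(i) is the arcsine stationarity of a Markov chain in Diaconis and Freedman (1999). The proxy in Proposition 2(iii) is built from the bridge distribution of Wang and Louis (2003).

## 7 Discussion

Familiar release mechanisms attenuate bias without guaranteeing to remove any positive fraction of it. A few bits, suitably spent, provide such a guarantee together with the two-sided bounds (2). These results concern population quantities and adjustment without a parametric model. Mutual information measures average disclosure, and Example 1 shows that the guarantee for unlimited confounding is incompatible with pure local differential privacy. Two quantities remain only partly explicit: $J(\rho)$ for $\rho<1/2$ is given as the value of a convex program, and $J_\Gamma(\rho)$ for $1<\Gamma<\infty$ is only bracketed.

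## A Proofs of results from Section 3

### A.1 Proof of Lemma 1

After multiplication by its positive denominators, $\phi_w(c')-\phi_w(c)$ equals
$$\iint_{u<u'}\{\phi(u')-\phi(u)\}\,w(u)w(u')\,\{f(u,c)f(u',c')-f(u,c')f(u',c)\},$$
where integration is against the dominating measure. This is nonnegative for almost all $c<c'$. The second claim follows because a covariance is half the expected product of the differences between two independent copies. ∎

## B Proofs of results from Section 4

### B.1 Proof of Lemma 2

Let $H$ be a lower tail, $p=P(U\in H)$ and $q=q_H(C)$. Take $Y(0)=Y(1)=1\{U\notin H\}$, and let $e=\eta^2$ on $H$ and $e=\eta$ elsewhere, with $0<\eta<1$. This is a monotone model with $\tau=0$. As $\eta\to0$,
$$E(Y\mid A=1,C)=\frac{1-q}{1-q+\eta q}\to1\{q<1\},\qquad E(Y\mid A=0,C)\to1-q.$$
By bounded convergence, $\tau^{\rm adj}\to p-P(q=1)$. The same calculation without $C$ gives $\tau^{\rm unadj}\to p$. Hence $r(C)\ge1-P(q=1)/p$. Reflection handles upper tails. ∎

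### B.2 Proof of Lemma 3

Write $p=P(U\in H)$, $q=q_H(C)$ and $\tilde q=E(1_He\mid C)/\bar e(C)$. The left side of the lemma is $E(\tilde q-q)$. Outside the event $S=\{0<q<1\}$ we have $\tilde q=q$, so we may assume $P(S)>0$. Then
$$x=P(U\in H,S),\qquad y=P(U\notin H,S)$$
are both positive. Applying Definition 2 to $H$ and its complement gives
$$x\le(1-\kappa)p,\qquad y\le(1-\kappa)(1-p).\tag{3}$$
Let $\alpha=E(e\mid U\in H)$ and $\beta=E(e\mid U\notin H)$, so that $\alpha\ge\beta$. Let $\alpha_S$ and $\beta_S$ be the same means conditioned further on $S$. Define
$$G(x,y,\theta)=\frac{\theta-1}{1/x+\theta/y}.$$
This function is increasing in $\theta>0$ and homogeneous of degree one in $(x,y)$. When $\theta\ge1$, it is non-decreasing in $x$ and $y$. Direct calculation gives $\operatorname{cov}(1_H,e)/\bar e=G(p,1-p,\alpha/\beta)$.

*Step 1.* By Lemma 1, $\tilde q$ and $\bar e(C)$ have nonnegative covariance given $S$. Therefore
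$$E(\tilde q\mid S)\le\frac{E\{\tilde q\,\bar e(C)\mid S\}}{E\{\bar e(C)\mid S\}}=\frac{x\alpha_S}{x\alpha_S+y\beta_S}.$$
Since $P(S)=x+y$ and $E(q1_S)=x$, this gives $E(\tilde q-q)\le G(x,y,\alpha_S/\beta_S)$.

*Step 2.* We show that $\alpha_S\le\alpha$ and $\beta_S\ge\beta$. Given $U\in H$, almost surely either $S$ occurs or $q=1$. If $P(q=1)=0$, then $\alpha_S=\alpha$.

Otherwise, consider pairs $(c,c')$ with $0<q_H(c)<1=q_H(c')$. Lemma 1 with $\phi=1_H$ and $w=1$ shows that $c<c'$ for almost all such pairs. Lemma 1 with $\phi=e$ and $w=1_H$ then gives
$$E(e\mid U\in H,C=c)\le E(e\mid U\in H,C=c').$$
Averaging yields $\alpha_S\le E(e\mid U\in H,q=1)$. Since $\alpha$ is a weighted average of these two numbers, $\alpha_S\le\alpha$. The same argument with the complement of $H$ and the event $q=0$ gives $\beta_S\ge\beta$.

Combining the two steps with (3),
$$E(\tilde q-q)\le G(x,y,\alpha/\beta)\le(1-\kappa)\,G(p,1-p,\alpha/\beta).\qquad∎$$

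### B.3 Proof of Lemma 4

Assume $I(U;C)<\infty$. Then $U$ has a conditional density $f(u\mid C)$, and $I(U;C)=E\log f(U\mid C)$. Let $[L,R]$ be the smallest closed interval with conditional probability one. The variable
$$T=\frac{w(U)}{\{W(R)-W(L)\}f(U\mid C)}$$
has $E(T\mid C)\le1$, so $E\log T\le0$. That is,
$$I(U;C)\ge\int_0^1\log w+E\big[-\log\{W(R)-W(L)\}\big].\tag{4}$$

The hypothesis says that $P(R\le t)\ge(1-\rho)t$ and $P(L\ge t)\ge(1-\rho)(1-t)$ for $0<t<1$. Hence the quantile functions satisfy $Q_R\le\overline u$ and $Q_L\ge\underline u$ almost everywhere.

Let $\psi_n$ equal $-\log$ on $[1/n,\infty)$, extended to the left by its tangent line. It is convex and decreasing on $\mathbb R$. For bounded variables with given marginals, the expectation of a convex function of their difference is minimized by the quantile coupling (Cambanis et al., 1976). Thus
$$E\,\psi_n\{W(R)-W(L)\}\ge\int_0^1\psi_n\{W(Q_R)-W(Q_L)\}\,dv\ge\int_0^1\psi_n\{W(\overline u)-W(\underline u)\}\,dv.$$
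On $(0,1]$ the functions $\psi_n$ are nonnegative and increase to $-\log$. Monotone convergence and (4) complete the proof. ∎

### B.4 An explicit family of proxies

Let $\Lambda(z)=\log\int_0^1\exp(zx)\,dx$. Its derivative is an increasing bijection from $\mathbb R$ to $(0,1)$, with inverse $z(u)$. Put
$$\Lambda^*(u)=\sup_z\{uz-\Lambda(z)\}=uz(u)-\Lambda\{z(u)\}.$$
The density $\exp[z(u)x-\Lambda\{z(u)\}]$ on $[0,1]$ has mean $u$ and differential entropy $-\Lambda^*(u)$.

**Lemma B.1.** *For every integer $n\ge2$ there is a proxy with $\kappa(C)\ge1-\rho$ and*
$$I(U;C)+\log\rho\le\frac{2(1+\log n)}n+\log(1+n\rho)+\log\frac n{n-1}+\int_0^1\Lambda^*.$$
*For $n=2$ it is a binning, and $I(U;C)\le1+\log(2/\rho)$.*

*Proof.* Divide $[0,1]$ into blocks $[j/n,(j+1)/n]$, $0\le j\le n-1$, and release the block index. Within blocks, release the following.

- In the first block, release the bin containing $U$, where the bins have endpoints $(1-\rho)^k/n$, $k\ge0$. Use the mirror image in the last block.
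- In block $j$ with $1\le j\le n-2$, release $U+\rho'N_j$. Here $\rho'=\rho(n-1)/n$, and $N_j$ is independent of $U$ and has the tilted density with mean $j/(n-1)$.

For a cut at $t$, only subjects in the block containing $t$ can go uncertified. Suppose $t$ lies in a bin $(a,b]$ of the first block. Then $a=(1-\rho)b$ and $b\le1/2$, so the uncertified masses on the two sides are at most $t-a\le\rho t$ and $b-t\le\rho(1-t)$. The last block is symmetric.

Suppose $t$ lies in a middle block $j$. A released value at most $t$ certifies $U\le t$, and a value at least $t+\rho'$ certifies $U\ge t$. The uncertified masses are therefore at most
$$\rho'EN_j=\rho j/n\le\rho t,\qquad\rho'(1-EN_j)=\rho(n-1-j)/n\le\rho(1-t).$$
This proves $\kappa(C)\ge1-\rho$.

By the chain rule, $I(U;C)=n^{-1}\sum_j(\log n+I_j)$, where $I_j$ is the mutual information within block $j$. In an end block, $I_j$ is the entropy of a geometric law with parameter $\rho$, which is at most $1+\log(1/\rho)$. This proves the claim for $n=2$. In a middle block, the released value lies in an interval of length at most $1/n+\rho$, so
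$$I_j\le\log(1/n+\rho)-\log\rho'+\Lambda^*\{j/(n-1)\}.$$
Finally, $\Lambda^*$ is convex and nonnegative, so $\sum_{j=1}^{n-2}\Lambda^*\{j/(n-1)\}\le(n-1)\int_0^1\Lambda^*$. Summing over blocks gives the bound. ∎

Ordered first by block and then by value, this proxy satisfies Assumption 4, because the noise densities are log-concave. Theorem 1 therefore gives $r(C)\le\rho$.

### B.5 Proof of Lemma 5

Let $\mathcal P$ be the weakly compact convex set of probability measures on $D_\rho$ with uniform second marginal. Let $\mathrm{KL}(Q)$ denote relative entropy with respect to Lebesgue measure on the unit square. For a finite signed measure $\nu$ on $[0,1]$, define
$$\Psi(\nu)=\inf\{\mathrm{KL}(Q):Q\in\mathcal P\text{ has first marginal }\nu\},$$
with $\inf\emptyset=\infty$. The value of $\Psi$ at the uniform law is $M(\rho)$.

Relative entropy is convex and weakly lower semicontinuous. Hence the infimum is attained when finite, and $\Psi$ is convex with weak-$*$ compact sublevel sets. For continuous $\phi$, the Gibbs variational formula, applied conditionally on $v$, gives
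$$\sup_\nu\Big\{\int\phi\,d\nu-\Psi(\nu)\Big\}=\int_0^1\log\int_{\underline u(v)}^{\overline u(v)}\exp\{\phi(u)\}\,du\,dv.$$
The right side is finite, so $\Psi$ is proper. By the Fenchel–Moreau theorem, $\Psi$ equals its biconjugate. Evaluating at the uniform law and taking $w\propto\exp\phi$ gives $M(\rho)=\sup_w\Phi(w)$. Lemma 4, applied to the proxy of Lemma B.1 with $n=2$, shows that this supremum is finite. ∎

### B.6 Proof of Lemma 6

The event $V\le(1-\rho)t$ forces $U\le t$, and the event $V\ge\rho+(1-\rho)t$ forces $U\ge t$. Their probabilities are $(1-\rho)t$ and $(1-\rho)(1-t)$. Hence $\kappa(V)\ge1-\rho$.

For Assumption 4 we use an exchange argument of the kind in Boltzmann's $H$-theorem. Let $f$ be the density of $(U,V)$, chosen to vanish off $D_\rho$. Let $F(u,v,u',v')=f(u,v)f(u',v')$, and let $\sigma$ exchange $v$ and $v'$. Let $\mathcal E$ be the $\sigma$-invariant set on which all four points $(u,v),(u',v'),(u,v'),(u',v)$ lie in $D_\rho$.

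Draw two independent pairs from $f$. If the quadruple lies in $\mathcal E$, exchange their second coordinates with probability $1/2$. The resulting density $\tilde F$ equals $(F+F\circ\sigma)/2$ on $\mathcal E$ and $F$ elsewhere.

The two resulting pairs are exchangeable, with a common density $\tilde f$ supported on $D_\rho$. The first coordinates and the unordered pair of second coordinates are unchanged, so $\tilde f$ has uniform marginals. Minimality, subadditivity of entropy and convexity give, in that order,
$$2M(\rho)\le2\int\tilde f\log\tilde f\le\int\tilde F\log\tilde F\le\int F\log F=2M(\rho).$$
Strict convexity forces $F=F\circ\sigma$ almost everywhere on $\mathcal E$.

Now take $u<u'$ and $v<v'$. If $f(u,v')f(u',v)=0$, the inequality in Assumption 4 is trivial. Otherwise $(u,v')$ and $(u',v)$ lie in $D_\rho$. Both $v-(1-\rho)u$ and $v'-(1-\rho)u'$ lie between $v-(1-\rho)u'\ge0$ and $v'-(1-\rho)u\le\rho$. The quadruple is therefore in $\mathcal E$, where the inequality holds almost everywhere with equality. ∎

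### B.7 Proof of Theorem 3(i)

Let $g$ be the $\mathrm{Beta}(\rho,\rho)$ density and $W$ its quantile function. Then $W$ is a distribution function on $[0,1]$, with density
$$w=B(\rho,\rho)\{W(1-W)\}^{1-\rho},$$
and $\log w$ is integrable. We have
$$W(\overline u)-W(\underline u)\le W(\overline u)\{1-W(\underline u)\},\tag{5}$$
with equality exactly when $\underline u=0$ or $\overline u=1$. The logarithm of the right side integrates over $v$ to $(1-\rho)\int_0^1\log\{W(1-W)\}\,du$. By Lemmas 2 and 4,
$$J(\rho)\ge\Phi(w)\ge\log B(\rho,\rho).$$
If $\rho<1/2$, then (5) is strict for $\rho<v<1-\rho$, so the last inequality is strict.

If $\rho\ge1/2$, then (5) is an equality for all $v$, and $\Phi(w)=\log B(\rho,\rho)$. Let $V$ be uniform and, given $V$, let $X$ be uniform on $[W\{\underline u(V)\},W\{\overline u(V)\}]$. Splitting the range of $V$ at $1-\rho$ and $\rho$ shows that $X$ has density
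$$(1-\rho)\int_x^1\frac{g(y)}y\,dy+(2\rho-1)+(1-\rho)\int_0^x\frac{g(y)}{1-y}\,dy.\tag{6}$$
The derivative of (6) is $(1-\rho)g(x)\{1/(1-x)-1/x\}=g'(x)$. Both (6) and $g$ integrate to one, so they coincide.

Thus $U=W^{-1}(X)$ is uniform and $(U,V)\in D_\rho$. Given $V$, its density is $w/\{W(\overline u)-W(\underline u)\}$ on $[\underline u,\overline u]$. Hence $I(U;V)=\Phi(w)$, and Theorem 2 gives $J(\rho)\le\log B(\rho,\rho)$. ∎

### B.8 Proof of Theorem 3(ii)

*Upper bound.* Let $\rho\to0$ and then $n\to\infty$ in Lemma B.1. This gives $\limsup\{J(\rho)+\log\rho\}\le\int_0^1\Lambda^*$.

*Lower bound.* Let $(U,V)$ attain $M(\rho)$, and write $V=(1-\rho)U+\rho N$ with $N\in[0,1]$. By a change of variables, $J(\rho)+\log\rho$ is the expected relative entropy of the law of $N$ given $U$ with respect to the uniform law. For any continuously differentiable $\lambda$ on $[0,1]$, the Gibbs formula therefore gives
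$$J(\rho)+\log\rho\ge E[\lambda(U)N-\Lambda\{\lambda(U)\}].$$
An antiderivative of $\lambda$ has the same expectation at $V$ as at $U$. Since $V-U=\rho(N-U)$, Taylor's theorem yields $|E\{\lambda(U)(N-U)\}|\le\rho\|\lambda'\|_\infty/2$. Hence
$$\liminf_{\rho\to0}\{J(\rho)+\log\rho\}\ge\int_0^1[u\lambda(u)-\Lambda\{\lambda(u)\}]\,du.$$
By uniform approximation, this also holds when $\lambda$ is $z(u)$ truncated to $[-k,k]$. By concavity of $z\mapsto uz-\Lambda(z)$, the integrand is then nonnegative and increases to $\Lambda^*(u)$ as $k\to\infty$.

*The constant.* The function $\Lambda^*$ is symmetric about $1/2$, vanishes there, and has derivative $z(u)$. Two applications of Tonelli's theorem give
$$\int_0^1\Lambda^*=2\int_{1/2}^1(1-u)z(u)\,du=\int_0^\infty h(z)^2\,dz,\qquad h(z)=1-\Lambda'(z)=\frac1z-\frac1{\exp(z)-1}.$$
This integral is classical, and we include its evaluation. Write $\Gamma(\cdot)$ and $\zeta(\cdot)$ for the gamma and zeta functions. For $\operatorname{Re}t>2$, termwise integration gives
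$$\int_0^\infty z^{t-1}(h^2-z^{-2})\,dz=\Gamma(t)\Big\{\frac{t-3}{t-1}\zeta(t-1)-\zeta(t)\Big\}.$$
The left side equals
$$\int_0^1z^{t-1}h^2\,dz-\frac1{t-2}+\int_1^\infty z^{t-1}(h^2-z^{-2})\,dz.$$
This expression is meromorphic for $\operatorname{Re}t>0$, and equals $\int_0^\infty z^{t-1}h^2\,dz$ for $0<t<2$. Put $t=1+x$ and use
$$\zeta(x)=-\tfrac12-\tfrac x2\log(2\pi)+O(x^2),\qquad\zeta(1+x)=1/x+\gamma+O(x).$$
The limit as $x\to0$ is $\log(2\pi)-\gamma-1/2$. ∎

## C Proofs of results from Section 5

### C.1 Proof of Proposition 1

A binning labelled by the midpoints of its bins satisfies Assumption 4. A cut at $t\in(a_i,b_i)$ has certification rates $a_i/t$ and $(1-b_i)/(1-t)$, and a cut interior to no bin has rates one. Taking infima and applying Theorem 1 proves the formula.

If $r(C)\le\rho$, then $a_i\ge(1-\rho)b_i$ and $1-b_i\ge(1-\rho)(1-a_i)$. The bin containing $u$ therefore has length at most $\rho\min(u,1-u)/(1-\rho)$. The mutual information is the expected negative logarithm of this length, so
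$$I(U;C)\ge\log\frac{1-\rho}\rho-\int_0^1\log\min(u,1-u)\,du=1+\log\frac{2(1-\rho)}\rho.$$
The upper bound is Lemma B.1 with $n=2$. ∎

### C.2 Proof of Proposition 2

*(i)* For an upper tail $H$, take $m_0=m_1=1_H$ and $e=1/2+\eta1_H$. By (1) and its reflection, the ratio of biases tends to $E\{\operatorname{var}(1_H\mid C)\}/\operatorname{var}(1_H)$ as $\eta\downarrow0$. The complement of $H$ has the same variance ratio, so $r_\Gamma(C)\ge s(C)$.

For the second inequality, assume $I(U;C)<\infty$, and let $F(t\mid C)$ be the conditional distribution function of $U$. Both $U$ and $F(U\mid C)$ are uniform, so they give the same mean to $\log\{t(1-t)\}$. Jensen's inequality yields
$$-I(U;C)=E\log\frac{F(U\mid C)\{1-F(U\mid C)\}}{U(1-U)f(U\mid C)}\le\log\int_0^1\frac{E[F(t\mid C)\{1-F(t\mid C)\}]}{t(1-t)}\,dt\le\log s(C).$$

*(ii)* Let $H'\subseteq H$ be upper tails, and put $k(C)=P(U\notin H\mid U\notin H',C)$. By Lemma 1, $k$ and $q_{H'}$ have nonpositive covariance given $U\notin H'$. Therefore
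$$\begin{aligned}E\operatorname{cov}(1_H,1_{H'}\mid C)&=E\{(1-q_H)q_{H'}\}=P(U\notin H')\,E(kq_{H'}\mid U\notin H')\\&\le P(U\notin H)\,\frac{E\{q_{H'}(1-q_{H'})\}}{P(U\notin H')}\\&\le s(C)\,P(U\notin H)P(U\in H')=s(C)\operatorname{cov}(1_H,1_{H'}).\end{aligned}$$
Integrating over the level sets of $m_1$ and $e$ gives $E\operatorname{cov}(m_1,e\mid C)\le s(C)\operatorname{cov}(m_1,e)$. The bound on odds ratios implies $\bar e/\bar e(C)\le\Gamma$. Now apply (1) and reflection.

*(iii)* Let $C$ have density
$$\frac{\sin(\pi\rho)}{2\pi\{\cosh(\rho c)+\cos(\pi\rho)\}},\qquad c\in\mathbb R.$$
Wang and Louis (2003) show that $E\operatorname{expit}(x-C)=\operatorname{expit}(\rho x)$ for all $x$. Let $X=C+\varepsilon$, where $\varepsilon$ is an independent standard logistic variable. Then $U=\operatorname{expit}(\rho X)$ is uniform. The joint law of $(U,C)$ defines a proxy, and it satisfies Assumption 4 because the logistic density is log-concave.

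For $t=\operatorname{expit}(\rho x)$ we have $F(t\mid C)=\operatorname{expit}(x-C)$. Differentiating the identity of Wang and Louis in $x$ gives
$$E[F(t\mid C)\{1-F(t\mid C)\}]=\rho\,t(1-t),$$
so $s(C)=\rho$. Since $X$ has the law of $\varepsilon/\rho$, the difference of their differential entropies is $I(U;C)=\log(1/\rho)$.

The lower bound on $J_\Gamma$ follows from (i). The upper bounds follow from $r_\Gamma\le r$, and from (ii) and (iii) applied at $\rho/\Gamma$. ∎

## D Justification for the examples from Section 5

**Example 1.** The event $\{q_H(C)=1\}$ has probability zero given $U\notin H$. By mutual absolute continuity, it has probability zero given every value of $U$.

**Example 2.** A shift does not change $\kappa$, so write $C=U+N$ with $N$ uniform on $[0,\ell]$. The tail $(-\infty,t]$ is certified exactly when $C\le t$. Its certification rate is $E\operatorname{expit}(t-N)/\operatorname{expit}(t)$. This is at least $E\exp(-N)=\{1-\exp(-\ell)\}/\ell$, and it converges to that value as $t\to-\infty$. Upper tails are symmetric.

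**Example 3.** Take $\rho=1/2$ in Section B.7. Then $g(x)=1/[\pi\{x(1-x)\}^{1/2}]$, $X=\sin^2(\pi U/2)$ and $Z=\{X/(1-X)\}^{1/2}$. The variable $V$ is equivalent to a labelled upper or lower bound on $X$. By (6), given $X=x$, the probability of reporting an upper bound greater than $y\ge x$ is
$$\frac1{g(x)}\int_y^1\frac{g(t)}{2t}\,dt=(1-x)\Big(\frac x{1-x}\Big)^{1/2}\Big(\frac{1-y}y\Big)^{1/2}.$$
An upper bound is thus reported with probability $1-X=1/(1+Z^2)$, and on the scale of $Z$ it is distributed as $Z/\xi$. Lower bounds are symmetric. The mechanism is therefore the optimal proxy of Theorems 2 and 3(i), and it discloses $\log B(1/2,1/2)=\log\pi$ nats.
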